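\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\err}{err}

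\title{The Exact Threshold for Spectral Detection\\ in the Generalized Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the signal in a generalized stochastic block model (GSBM) can be detected from the eigenvalues. For any number of communities, any positive block variances and smooth noise, we find the limiting error of the best test based on the whole spectrum. The error vanishes if and only if the signal strength is at least an explicit value $\lambda_*$. Below $\lambda_*$, the log likelihood ratio of the spectrum is asymptotically Gaussian and linear statistics are optimal. The value $\lambda_*$ depends on all zeros of the limiting density and can be strictly smaller than the BBP threshold. In a hidden community model whose density has a cusp, detection becomes reliable while the spectrum has neither an outlier nor a gap.
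\end{abstract}

\section{Introduction} \label{sec:intro}

Spectral methods look for communities in a network through the eigenvalues of its adjacency matrix. After centering and scaling, this matrix is modeled as a low-rank signal of strength $\lambda$ plus noise. When the noise is a Wigner matrix, the largest eigenvalue leaves the rest of the spectrum once $\lambda$ passes a critical value. This is the BBP transition, named after Baik, Ben Arous and P\'ech\'e \cite{BBP}.

In a block model, the variance of an entry also depends on the communities of its two nodes. S.~M.~Lee and J.~O.~Lee \cite{LL} studied this situation under the name generalized stochastic block model (GSBM). For two communities, they showed that a gap between the two largest eigenvalues opens at a critical value $\lambda_c$. The noise is now a Wigner-type matrix. Its limiting density need not be the semicircle: it may be supported on several intervals, and it may vanish at cusps inside its support.

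The transition at $\lambda_c$ describes one test, which uses two eigenvalues. It leaves open the question behind it: for which $\lambda$ does the spectrum reveal the signal, and what is the smallest possible error when it does not? For Gaussian orthogonal ensemble (GOE) noise, the answer can be read from the joint density of the eigenvalues. The GSBM is not orthogonally invariant even when its entries are Gaussian, and no tractable formula for that density is available.

\subsection*{Main contribution}

We answer both questions for the GSBM with smooth noise, any number of communities and a positive semidefinite signal of any fixed rank (Theorem \ref{thm:main}). A test may be any measurable function of all $N$ eigenvalues. Nothing is assumed about the shape of the limiting density.

The threshold $\lambda_*$ is obtained by evaluating the BBP condition at every zero of the limiting density, instead of only at the upper edge. For $\lambda\ge\lambda_*$, including the critical point, the optimal error tends to zero. For $\lambda<\lambda_*$, we find the limiting law of the likelihood ratio of the spectrum, and hence the limiting optimal error.

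For two communities whose internal variances are at least the variance between them, we show that $\lambda_*=\lambda_c$. In that case no eigenvalue test improves on the threshold of \cite{LL}. In general the thresholds differ. We give a hidden community model with $\lambda_*=1/2$ and $\lambda_c=\sqrt5/2$ whose limiting spectrum is a single interval. Between these values the signal is reliably detectable, although it moves every eigenvalue by only $o(1)$.

The proof for $\lambda<\lambda_*$ has three steps. We first give the noise a small GOE component without changing the law of the spectrum in the limit. We then show that, after averaging over this component, the gradient of \emph{any} test is interpolated by a function with bounded derivatives. This reduces the test to finitely many linear statistics. Finally, we express the information in those statistics as a Dirichlet energy, which lets us send the GOE component to zero even in the presence of gaps and cusps.

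\subsection*{Related works}

For orthogonally invariant Gaussian noise, the limits of eigenvalue tests were found by Onatski, Moreira and Hallin \cite{OMH}, Johnstone and Onatski \cite{JO}, and Montanari, Reichman and Zeitouni \cite{MRZ}. Without invariance, the best test \emph{within the class of linear statistics} was found by Dobriban \cite{Dob} for covariance matrices and by Chung and Lee \cite{CL} for Wigner matrices. Our formula \eqref{eq:Sigma} is the analogue of their optimization problems. Tests that see the entries of the matrix can do better than eigenvalue tests; see \cite{PWBM,CHL,Joint}, and \cite{GKKZ} for block variances. Outliers under inhomogeneous noise are studied in \cite{MKK,BCSvH,GHLZ}.

We use the theory of Wigner-type matrices of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEKsing,AEK}, the rigidity theorem of Erd\H{o}s, Henheik and Riabov \cite{EHR}, and the central limit theorem of Anderson and Zeitouni \cite{AZ}. Mesoscopic linear statistics at a cusp were analyzed by Riabov \cite{Ria}. Our first step combines the moment matching of Tao and Vu \cite{TV} with the reverse heat flow of \cite{EPRSY}. The last step uses Biane's subordination domains \cite{Biane} and the Markov decomposition of the Gaussian free field \cite{She}. The averaging over scales in Section \ref{subsec:super} is in the spirit of the rigidity argument of Ghosh and Peres \cite{GP}.

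\subsection*{Organization of the paper}

Section \ref{sec:main} contains the model and the theorem, and Section \ref{sec:ex} applies the theorem to three models. The proof is in Section \ref{sec:proof}, and open problems are in Section \ref{sec:conclusion}. Appendix \ref{app:prelim} collects the estimates on Wigner-type matrices. Appendix \ref{app:ex} contains the computations for the examples.

\section{Main Results} \label{sec:main}

\begin{defn}[GSBM] \label{def:GSBM}
Fix $K,r\ge1$. Let $S_1,\dots,S_K$ be a partition of $\{1,\dots,N\}$ with $|S_k|/N\to\gamma_k>0$, and let $\Pi_k$ be the coordinate projection onto $S_k$. A GSBM is a matrix
\[
 M=H+\lambda UU^T
\]
with a constant $\lambda\ge0$ and the following properties.
\begin{itemize}
\item $U$ is a deterministic real $N\times r$ matrix, $U^T\Pi_kU\to Q_k$, and $\sum_kQ_k$ is positive definite.
\item $H$ is real symmetric, with independent entries on and above the diagonal. For $i\in S_k$, $j\in S_l$ and $i\ne j$, the law of $\sqrt NH_{ij}$ is $\nu_{kl}=\nu_{lk}$ and the law of $\sqrt NH_{ii}$ is $\nu_k$. These laws do not depend on $N$, are centered and have all moments finite.
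\end{itemize}
The variances of $\nu_{kl}$ and $\nu_k$ are denoted by $\alpha_{kl}$ and $d_k$ and are assumed positive. The fourth cumulant of $\nu_{kl}$ is denoted by $\kappa_{kl}$. The GSBM is \emph{smooth} if each of these laws has a $C^\infty$ density $p$ with
\begin{equation} \label{eq:smooth}
 \int_{\{p>0\}}|p^{(j)}/p|^n\,p<\infty\qquad\text{for all } j,n\ge1 .
\end{equation}
\end{defn}

The model of \cite{LL}, with entries identically distributed in each block, has $K=2$, $r=1$, $\alpha_{12}=1$ and $d_k=\alpha_{kk}$. Condition \eqref{eq:smooth} holds for any law convolved with a Gaussian, since $p^{(j)}/p$ is then a conditional expectation of a polynomial in the Gaussian variable. It thus covers Bernoulli edges perturbed by arbitrarily small Gaussian weights. Some regularity is necessary. If $H_{ii}=\pm N^{-1/2}$ and $U$ is a unit vector, then $\Tr M$ alone reveals the signal whenever $\lambda\sqrt N\notin2\mathbb Z$.

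Let $\PP_\lambda$ be the joint law of the eigenvalues $\mu_1(M)\le\dots\le\mu_N(M)$. A \emph{test} is a Borel function $F$ of the eigenvalues with values in $[0,1]$. It may depend on $N$ and on all parameters of the model. The optimal error is
\[
 \err_N(\lambda):=\inf_F\big(\E_0F+\E_\lambda(1-F)\big)=1-d_{\mathrm{TV}}(\PP_\lambda,\PP_0).
\]

Set $T_{kl}=\alpha_{kl}\gamma_l$. For $z$ in the upper half-plane $\C^+$, let $m(z)\in(\C^+)^K$ be the unique solution of the quadratic vector equation (QVE)
\begin{equation} \label{eq:QVE}
 -\frac1{m_k(z)}=z+(Tm(z))_k,\qquad k=1,\dots,K.
\end{equation}
It extends continuously to $\R$. We multiply vectors entrywise and identify them with diagonal matrices. Put
\[
 \langle m\rangle=\sum_k\gamma_km_k,\qquad \rho=\frac1\pi\im\langle m\rangle,\qquad m_U=\sum_km_kQ_k .
\]
On $\R$, the function $\rho$ is the limiting density of the eigenvalues. Where it vanishes, $m_U$ is a real symmetric matrix. With $L_+=\max\supp\rho$, define
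\begin{equation} \label{eq:threshold}
 \frac1{\lambda_*}:=\max_{x\in\R:\ \rho(x)=0}\mu_{\max}\big(-m_U(x)\big),\qquad
 \frac1{\lambda_c}:=\mu_{\max}\big(-m_U(L_+)\big),
\end{equation}
where $\mu_{\max}$ is the largest eigenvalue. The second number is the BBP threshold, which in the setting of \cite{LL} is the critical value found there. Clearly $0<\lambda_*\le\lambda_c$.

The statistics that turn out to be optimal are combinations of the smoothed counting functions
\[
 \Theta_M(z):=\sum_{i=1}^N\arg(\mu_i(M)-z),\qquad z\in\C^+ .
\]
Here and below, $\arg$ and $\log$ denote principal branches. By Lemma \ref{lem:CLT}, the signal shifts $\Theta_M(z)$ in the limit by
\[
 \xi_\lambda(z):=\im\Tr\log\big(I+\lambda m_U(z)\big),
\]
and the limiting covariance of $\Theta_M$ is
\begin{equation} \label{eq:cov}
\begin{split}
 \cC(z,w):={}&\log\left|\frac{\det(I-m(z)m(w)T)}{\det(I-m(z)\overline{m(w)}T)}\right|
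 +\sum_k\gamma_k(d_k-2\alpha_{kk})\im m_k(z)\im m_k(w)\\
 &+\frac12\sum_{k,l}\gamma_k\gamma_l\kappa_{kl}\im[m_k(z)m_l(z)]\im[m_k(w)m_l(w)] .
\end{split}
\end{equation}
Finally, let
\begin{equation} \label{eq:Sigma}
 \Sigma(\lambda):=\sup\Big\{2\sum_jc_j\xi_\lambda(z_j)-\sum_{i,j}c_ic_j\,\cC(z_i,z_j)\Big\}\in[0,\infty],
\end{equation}
where the supremum is over finite families $z_j\in\C^+$, $c_j\in\R$. This is the supremum of the ratio of squared shift to variance over the statistics $\sum_jc_j\Theta_M(z_j)$. It is also the squared norm of $\xi_\lambda$ in the Hilbert space with reproducing kernel $\cC$.

\begin{thm} \label{thm:main}
Let $M$ be a smooth GSBM.
\begin{itemize}
\item (Subcritical case) If $\lambda<\lambda_*$, then $\Sigma=\Sigma(\lambda)$ is finite, and $\PP_\lambda$ and $\PP_0$ are mutually contiguous. The log likelihood ratio of $\PP_\lambda$ to $\PP_0$ converges in law to $\mathcal N(-\Sigma/2,\Sigma)$ under $\PP_0$ and to $\mathcal N(\Sigma/2,\Sigma)$ under $\PP_\lambda$. In particular,
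\[
 \lim_{N\to\infty}\err_N(\lambda)=\erfc\big(\sqrt{\Sigma(\lambda)/8}\,\big)>0 .
\]
\item (Critical and supercritical cases) If $\lambda\ge\lambda_*$, then $\Sigma(\lambda)=\infty$ and $\err_N(\lambda)\to0$.
\end{itemize}
In both cases, for every $\epsilon>0$ there are finitely many $c_j$ and $z_j$, independent of $N$, such that thresholding $\sum_jc_j\Theta_M(z_j)$ has limiting error within $\epsilon$ of the optimum.
\end{thm}

\section{Examples} \label{sec:ex}

In this section $U=u$ is a unit vector. The computations are in Appendix \ref{app:ex}.

\subsection{Hidden community model with a cusp} \label{subsec:cusp}

Let $K=2$, let $u$ be supported on $S_1$, and take
\[
 \gamma_1=\frac89,\qquad \alpha_{11}=\frac5{32},\qquad \alpha_{12}=\alpha_{22}=1 .
\]
The support of $\rho$ is the single interval $[-2\sqrt5/3,\,2\sqrt5/3]$, there are cusps at $\pm2/3$, and
\[
 \lambda_*=\frac12,\qquad \lambda_c=\frac{\sqrt5}2 .
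\]
For $1/2\le\lambda<\sqrt5/2$ there is no outlier, and interlacing gives $\max_i|\mu_i(M)-\mu_i(H)|\to0$ in probability. Nevertheless $\err_N(\lambda)\to0$. The test in Section \ref{subsec:super} takes smoothed counts of the eigenvalues to the right of $2/3$ and averages them over many smoothing scales. The averaging removes the fluctuations, while for $\lambda>1/2$ the signal adds approximately one to each count.

\subsection{Unbalanced model with larger internal variances} \label{subsec:unbal}

Let $K=2$, $\alpha_{12}=1$ and $\alpha_{11},\alpha_{22}\ge1$, with arbitrary $\gamma_1$ and $u$. Then $\lambda_*=\lambda_c$. For smooth noise, every eigenvalue test therefore has error bounded away from zero in the subcritical regime of \cite{LL}.

\subsection{Balanced model} \label{subsec:bal}

Suppose that all row sums of $T$ equal $\sigma^2$. Then $\lambda_*=\lambda_c=\sigma$. With $\bar d=\sum_k\gamma_kd_k$ and $\bar\kappa=\sum_{k,l}\gamma_k\gamma_l\kappa_{kl}$, we have, for smooth noise and $\lambda<\sigma$,
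\begin{equation} \label{eq:balanced}
 \Sigma(\lambda)=\frac{\lambda^2}{\bar d}+\frac{\lambda^4}{4\Tr T^2+2\bar\kappa}+\sum_{n\ge3}\frac{\lambda^{2n}}{2n\Tr T^n}.
\end{equation}
For $K=1$, the resulting error agrees with that of the test in \cite{CL}.

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

The letters $C,c$ denote positive constants independent of $N$, and $\spr$ is the spectral radius. For $y>0$ and a standard Gaussian $Z$, put
\[
 \beta_N(y):=\sup_F\big(\E_\lambda F-y\,\E_0F\big),\qquad
 \beta(s,y):=\E\big(e^{\sqrt sZ-s/2}-y\big)_+,\qquad\beta(\infty,y):=1 .
\]
The number $\beta(s,y)$ is the corresponding supremum for two Gaussian vectors with the same covariance whose means are at squared Mahalanobis distance $s$. It is continuous and nondecreasing in $s\in[0,\infty]$. Our goal is to prove
\begin{equation} \label{eq:goal}
 \beta_N(y)\to\beta(\Sigma(\lambda),y)\qquad\text{for all }y>0 .
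\end{equation}

\subsection{Linear statistics}

The imaginary part of \eqref{eq:QVE} reads
\begin{equation} \label{eq:imQVE}
 \im m=|m|^2(\im z+T\im m).
\end{equation}
Thus $\spr(|m(z)|^2T)$ is less than $1$ on $\C^+$ and at most $1$ on $\R$. Applying the Cauchy--Schwarz inequality to the geometric mean of two Perron vectors gives
\begin{equation} \label{eq:spr}
 \spr\big(|m(z)m(w)|T\big)^2\le\spr\big(|m(z)|^2T\big)\spr\big(|m(w)|^2T\big).
\end{equation}
Hence the determinants in \eqref{eq:cov} do not vanish for $z\in\C^+\cup\R$ and $w\in\C^+$. In particular, $\cC$ is harmonic in each variable.

\begin{lem} \label{lem:CLT}
For any GSBM, smooth or not, the finite-dimensional distributions of $\Theta_H-\E\Theta_H$ converge to those of a centered Gaussian field with covariance $\cC$. Moreover, $\Theta_M(z)-\Theta_H(z)\to\xi_\lambda(z)$ in probability for all $\lambda\ge0$ and $z\in\C^+$.
\end{lem}

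\begin{proof}
Choose $R$ such that $\|H\|\le R-1$ with overwhelming probability. Since all moments are finite, polynomials and bounded test functions can be cut off outside $[-R+1,R-1]$ with negligible error. By Lemma \ref{lem:var} and polynomial approximation in $C^3[-R,R]$, Theorem \ref{thm:AZ} extends to bounded smooth test functions. The limiting covariance is a continuous bilinear form on $C^3[-R,R]$.

The limiting covariance of $\Theta_H$ is therefore harmonic in each variable. For large $|z|$, the function $\arg(x-z)$ differs on $[-R,R]$ from $\im\log(1-x/z)$ by a constant. So for large $|z|,|w|$ the covariance is $\frac12\re[\mathcal K(z,\bar w)-\mathcal K(z,w)]=\cC(z,w)$, with $\mathcal K$ as in Theorem \ref{thm:AZ}. The identity extends to $\C^+\times\C^+$ by harmonicity.

Let $G=(H-z)^{-1}$. Integrating the derivative in the signal strength gives
\[
 \Theta_M(z)-\Theta_H(z)=\int_0^\lambda\im\Tr\big[U^TGU(I+sU^TGU)^{-1}\big]\dd s=\im\Tr\log(I+\lambda U^TGU).
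\]
By Theorem \ref{thm:local}(a), $U^TGU\to m_U(z)$ in probability. Since $\im m_U(z)$ is positive definite, the second claim follows.
\end{proof}

Thresholding $\sum_jc_j\Theta_M(z_j)$ and optimizing over $c_j,z_j$, we obtain
\begin{equation} \label{eq:lower}
 \liminf_{N\to\infty}\beta_N(y)\ge\beta(\Sigma(\lambda),y).
\end{equation}

\subsection{The critical and supercritical cases} \label{subsec:super}

\begin{prop} \label{prop:super}
If $\lambda\ge\lambda_*$, then $\Sigma(\lambda)=\infty$.
\end{prop}

\begin{proof}
Let $x_*$ attain the maximum in \eqref{eq:threshold}, and let $z=x_*+\ii\eta$ with $\eta>0$ small. Since $\rho(z)$ is the Poisson integral of the density, Theorem \ref{thm:QVE}(a) gives
\[
 \im m_k(z)\asymp\rho(z)\asymp\eta^b\qquad\text{for some }b\in\{1/3,1/2,1\}.
\]

\emph{The shift is bounded below.} Choose a unit vector $q$ such that $m_q:=q^Tm_Uq$ satisfies $m_q(x_*)=-1/\lambda_*$. We have $\lambda UU^T\succeq\lambda_*Uqq^TU^T$, and $\Theta_M(z)$ is increasing in each eigenvalue. Lemma \ref{lem:CLT}, applied to both signals, gives
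\[
 \xi_\lambda(z)\ge\arg\big(1+\lambda_*m_q(z)\big)=\arg\big(m_q(z)-m_q(x_*)\big).
\]
As $m_q$ is the Stieltjes transform of a positive measure, $|m_q'(z)|\le\im m_q(z)/\eta\le C\eta^{b-1}$. Thus $|m_q(z)-m_q(x_*)|\le C\eta^b\le C\im m_q(z)$, and so $\xi_\lambda(z)\ge c$.

\emph{The variance is bounded along a sequence.} There are $\eta_j\downarrow0$ at which $\eta\,\partial_\eta\rho(z)\ge\rho(z)/4$, since otherwise $\rho(z)\ge c\eta^{1/4}$ for small $\eta$. At $z_j=x_*+\ii\eta_j$ we thus have $\|m'\|\ge c\rho/\eta$. Differentiating \eqref{eq:QVE} gives $(I-m^2T)m'=m^2$, so Cramer's rule yields
\[
 |\det(I-m^2T)|\le C/\|m'\|\le C\eta/\rho\qquad\text{at }z_j .
\]
By \eqref{eq:imQVE}, the Perron root of $|m|^2T$ is at most $1-c\eta/\rho$. Its other eigenvalues have modulus at most $1-c$, because $|m|^2T$ converges as $\eta\to0$ to a matrix with positive entries and Perron root at most $1$. Hence $|\det(I-|m|^2T)|\ge c\eta/\rho$, and we conclude that $\cC(z_j,z_j)\le C$.

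\emph{Distant scales decorrelate.} Fix $w\in\C^+$. Since $m(x_*)$ is real, the two determinants in $\cC(z_j,w)$ converge to complex conjugate numbers, which are nonzero by \eqref{eq:spr}. The other terms tend to zero, so $\cC(z_j,w)\to0$. After passing to a subsequence, $|\cC(z_i,z_j)|\le2^{-j}$ for $i<j$. Then
\[
 \sum_{j\le n}\xi_\lambda(z_j)\ge cn,\qquad\sum_{i,j\le n}\cC(z_i,z_j)\le Cn .
\]
Taking $c_1=\dots=c_n=c/C$ in \eqref{eq:Sigma} gives $\Sigma(\lambda)\ge c^2n/C$ for every $n$.
\end{proof}

Together with \eqref{eq:lower}, this proves \eqref{eq:goal} for $\lambda\ge\lambda_*$. From now on we assume $\lambda<\lambda_*$.

\subsection{Creating a GOE component}

Let $W$ be a GOE matrix, independent of everything else, with $\E W_{ij}^2=(1+\delta_{ij})/N$. We view a test $F$ as an orthogonally invariant function of a symmetric matrix and set
\[
 F_t(V):=\E F(V+\sqrt tW).
\]
This function is smooth and orthogonally invariant. Let $B_{ij}$ be the symmetric matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $\partial_{ij}$ be the derivative in the direction $B_{ij}$.

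\begin{lem} \label{lem:entry}
Suppose that $V$ has an orthonormal eigenbasis $x_1,\dots,x_N$ with $\max_a\|x_a\|_\infty^2\le\delta$. Then $|\partial_{ij}^nF_t(V)|\le C_n(N\delta/t)^{n/2}$ for every test $F$.
\end{lem}

\begin{proof}
Write $\sqrt tW=\sigma X$, where $\sigma^2=2t/N$ and $X$ is a standard Gaussian for the inner product $\langle A,B\rangle=\Tr AB$. Let $B$ be $B_{ij}$ normalized in this inner product. Let $O=\sum_a\epsilon_ax_ax_a^T$ with independent uniform signs $\epsilon_a$. Since $OVO=V$, we have $F_t(V+sB)=F_t(V+sOBO)$. Gaussian integration by parts gives
\[
 \partial_B^nF_t(V)=\sigma^{-n}\,\E_X\Big[F(V+\sigma X)\,\E_O\mathrm{He}_n(\langle OBO,X\rangle)\Big],
\]
where $\mathrm{He}_n$ is the monic Hermite polynomial. For unit $A$ and $A'$, the expectation of $\mathrm{He}_n(\langle A,X\rangle)\mathrm{He}_n(\langle A',X\rangle)$ is $n!\langle A,A'\rangle^n$. The matrices $O$ form a group, so the Cauchy--Schwarz inequality yields
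\[
 |\partial_B^nF_t(V)|^2\le\sigma^{-2n}\,n!\,\E_O\langle B,OBO\rangle^n .
\]
Now $|\langle B,OBO\rangle|\le|O_{ii}O_{jj}|+O_{ij}^2$. For all $i,j$, Khintchine's inequality gives $\E|O_{ij}|^{2n}\le C_n(\sum_ax_a(i)^2x_a(j)^2)^n\le C_n\delta^n$.
\end{proof}

\begin{prop} \label{prop:match}
Let $M$ and $M'$ be smooth GSBMs with the same partition, the same $U$ and the same $\lambda<\lambda_*$. If corresponding entries have the same first four moments, then the total variation distance between the laws of their spectra tends to zero.
\end{prop}

\begin{proof}
Let $\tau=N^{-1/20}$. Let $p$ be one of the entry densities, and put $s=\tau$ off the diagonal and $s=2\tau$ on it. For a large fixed $J$, define
\[
 p_s:=\sum_{j<J}\frac{(-s/2)^j}{j!}\,p^{(2j)} .
\]
Differentiating $e^{s\partial^2/2}p_s$ in $s$ shows that $\|e^{s\partial^2/2}p_s-p\|_1\le Cs^J\|p^{(2J)}\|_1$. The signed density $p_s$ has mass one and mean zero, and its variance is that of $p$ minus $s$. Its first four moments depend only on $s$ and on those of $p$.

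By \eqref{eq:smooth}, $p_s=p(1+\zeta)$ almost everywhere, with $\|\zeta\|_{L^n(p)}\le C_n\tau$ for all $n$. The negative part of $p_s$ lives on $\{\zeta<-1\}$. By H\"older's and Markov's inequalities, its mass and all its moments are $O(\tau^D)$ for every $D$. We normalize the positive part of $p_s$ and apply an affine map to restore the mean and variance of $p_s$. The resulting probability law has bounded moments, and its first four moments are within $O(N^{-10})$ of those of $p_s$. Its convolution with $\mathcal N(0,s)$ is within $O(N^{-10})$ of $p$ in total variation, provided $J\ge200$.

Using these laws for the noise, we obtain matrices $V,V'$ with mean $\lambda UU^T$ such that, uniformly in the test $F$,
\[
 \E F(M)=\E F_\tau(V)+O(N^{-8}),\qquad\E F(M')=\E F_\tau(V')+O(N^{-8}).
\]
Replace the noise entries of $V$ by those of $V'$ one at a time. All intermediate noise matrices have the same variances and are admissible in the sense of Appendix \ref{app:prelim}. At each step, expand $F_\tau$ to fourth order around the matrix in which the noise entry $h$ being replaced is zero.

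Lemma \ref{lem:entry} with $\delta=1$ bounds the first five derivatives by $CN^3$. The expectations of the two Taylor polynomials thus differ by $O(N^{-7})$, and events of probability $O(N^{-D})$ with $D$ large can be ignored. With overwhelming probability, $|h|\le N^{-1/4}$ and Lemma \ref{lem:sub}(a) holds. On this event, Lemma \ref{lem:entry} with $\delta=CN^{-19/20}$ bounds the fifth derivative by $CN^{1/4}$ along the whole segment. Each step therefore costs $O(N^{-5/2+1/4})$, and the total cost is $O(N^{-1/4})$.
\end{proof}

Numbers $a_2>0$, $a_3$, $a_4$ with $a_2a_4>a_3^2+a_2^3$ are the second, third and fourth moments of a centered law with finite support. This inequality is an open condition, and it holds for every centered law with a density. Hence for small $t>0$ there is a GSBM noise $H^t$, with finitely supported entry laws, whose variance parameters are $\alpha_{kl}-t$ and $d_k-2t$ and whose third and fourth cumulants are those of $H$.

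We write $T^t$, $m^t$, $\cC^t$, $\xi^t_\lambda$ and $\Sigma^t(\lambda)$ for the quantities of this model; $t=0$ refers to $H$. By the remark before Lemma \ref{lem:sub}, we can fix $t_0>0$ such that $\lambda$ is subcritical for $H^t$ for all $t\le t_0$. The noise $H^t+\sqrt tW$ is smooth and matches four moments with $H$. Proposition \ref{prop:match}, applied with strengths $\lambda$ and $0$, gives
\begin{equation} \label{eq:reduce}
 \beta_N(y)=\sup_F\big(\E F_t(H^t+\lambda UU^T)-y\,\E F_t(H^t)\big)+o(1)
\end{equation}
for each fixed $t\in(0,t_0]$.

\subsection{Reduction to linear statistics}

For $v\in\R^N$, set $f(v):=F_t(\diag v)$. The next lemma is the main step. Its constant does not depend on the test or on $N$.

\begin{lem} \label{lem:interp}
Let $v\in[-R,R]^N$ have distinct coordinates, and suppose that
\begin{equation} \label{eq:count}
 \#\{j:|v_j-v_i|\le\ell\}\ge100\,\ell^2N/t\qquad\text{for all }i .
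\end{equation}
Then there is a function $\psi$ with $\psi(v_i)=\partial_if(v)$ for all $i$ and $\|\psi\|_{C^3(\R)}\le C(\ell,R)$.
\end{lem}

\begin{proof}
Put $g_i=\partial_if(v)$. For distinct indices $i_1,\dots,i_n$, consider the divided difference
\[
 g[i_1,\dots,i_n]:=\sum_{a=1}^n\frac{g_{i_a}}{\prod_{b\ne a}(v_{i_a}-v_{i_b})}.
\]
We claim that, for every $n\ge1$,
\begin{equation} \label{eq:Bessel}
 \sum_{i_1,\dots,i_n\text{ distinct}}g[i_1,\dots,i_n]^2\le\frac n2\Big(\frac Nt\Big)^n .
\end{equation}

Let $n\ge3$ and $A(s)=\diag v+\sum_{a=1}^ns_aB_{i_ai_{a+1}}$, where $i_{n+1}=i_1$. Let $v_i(s)$ be the eigenvalue of $A(s)$ near $v_i$. If one of the $s_a$ is zero, conjugation by diagonal sign matrices shows that $v_i(s)$ is even in each of the others. Thus the mixed derivative of $v_i(s)$ in any nonempty proper subset of the variables vanishes at $s=0$. For every smooth $\Phi$, it follows that
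\[
 \partial_{s_1}\cdots\partial_{s_n}\Phi(v(s))\big|_{s=0}=\sum_i\partial_i\Phi(v)\,\dot v_i,\qquad\dot v_i:=\partial_{s_1}\cdots\partial_{s_n}v_i(0).
\]
Apply this first to $\det(x-A(s))$. Its coefficient of $s_1\cdots s_n$ is $-2\prod_{j\notin\{i_1,\dots,i_n\}}(x-v_j)$. Setting $x=v_i$, we get $\dot v_{i_a}=2/\prod_{b\ne a}(v_{i_a}-v_{i_b})$, and $\dot v_i=0$ for the other indices. Now apply it to $f$ and integrate by parts. With $Z_{ij}=\sqrt NW_{ij}$,
\[
 2g[i_1,\dots,i_n]=\partial_{i_1i_2}\cdots\partial_{i_ni_1}F_t(\diag v)
 =\Big(\frac Nt\Big)^{n/2}\E\big[F(\diag v+\sqrt tW)\,Z_{i_1i_2}\cdots Z_{i_ni_1}\big].
\]
The monomials belonging to different cycles are orthonormal, and each cycle comes from $2n$ tuples. So \eqref{eq:Bessel} follows from Bessel's inequality. For $n=2$ and $n=1$, use in the same way
\[
 2g[i,j]=\partial_{ij}^2F_t(\diag v)=\frac Nt\,\E\big[F\,(Z_{ij}^2-1)\big],\qquad g_i=\frac12\sqrt{\frac Nt}\,\E[F\,Z_{ii}] .
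\]

Fix a coordinate $x_0$ of $v$, and let $N_0$ be the number of indices $i$ with $|v_i-x_0|\le\ell$. Let $P$ be the polynomial of degree less than $N_0$ with $P(v_i)=g_i$ at all these indices. For every ordering $i_1,\dots,i_{N_0}$ of them, Newton's formula gives
\[
 P(x)=\sum_{n=1}^{N_0}g[i_1,\dots,i_n]\prod_{a<n}(x-v_{i_a}).
\]
We average over the orderings. There are at least $(N_0/e)^n$ ordered $n$-tuples. By \eqref{eq:Bessel} and \eqref{eq:count}, for complex $x$ with $|x-x_0|\le2\ell$,
\[
 |P(x)|\le\sum_{n\ge1}\sqrt n\Big(\frac{eN}{tN_0}\Big)^{n/2}(3\ell)^{n-1}\le\frac1{3\ell}\sum_{n\ge1}\sqrt n\,2^{-n}.
\]
Cauchy's estimates then bound $P$ in $C^3[x_0-\ell,x_0+\ell]$ by $C(\ell)$.

Finally, let $x_0$ run through a maximal $\ell/3$-separated set of coordinates. It has at most $6R/\ell+1$ points. Let $P_a$ be the polynomial of the $a$-th point. Let $\chi_a$ be a translate of a fixed bump function, equal to $1$ within distance $\ell/3$ of that point and to $0$ beyond distance $\ell$. Then $\psi=\sum_aP_a\chi_a\prod_{b<a}(1-\chi_b)$ has the required properties.
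\end{proof}

\begin{prop} \label{prop:upper}
For $0<t\le t_0$, we have $\limsup_N\beta_N(y)\le\beta(\Sigma^t(\lambda),y)$.
\end{prop}

\begin{proof}
Let $v^0$ and $v^\lambda$ be the ordered spectra of $H^t$ and $H^t+\lambda UU^T$. Let $q_i$ be the quantiles from Theorem \ref{thm:local}(b) for $H^t$, and let $\mathcal Q$ be the convex set of nondecreasing vectors $v$ with $\max_i|v_i-q_i|\le N^{-3/5}$. By that theorem and Lemma \ref{lem:sub}(b), both spectra lie in $\mathcal Q$ with overwhelming probability. Fix $R$ with $\mathcal Q\subset[-R,R]^N$.

By Theorem \ref{thm:QVE}(b), for fixed $\ell\le1$ and large $N$, the left side of \eqref{eq:count} is at least $c\ell^{3/2}N$ on $\mathcal Q$. Since $3/2<2$, we can fix $\ell$ so small that \eqref{eq:count} holds on $\mathcal Q$. Define
\[
 D_p(v,v'):=\sup\Big\{\Big|\sum_i\big(\phi(v_i')-\phi(v_i)\big)\Big|:\ \|\phi\|_{C^p[-R,R]}\le1\Big\}.
\]
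Let $v,v'\in\mathcal Q$ be strictly increasing and put $w=(1-\theta)v+\theta v'$ for $\theta\in[0,1]$. Let $\Psi$ be a primitive of the function that Lemma \ref{lem:interp} provides at $w$. Then
\[
 \frac{\dd}{\dd\theta}f(w)=\sum_i\Psi'(w_i)(v_i'-v_i)=\sum_i\big(\Psi(v_i')-\Psi(v_i)\big)+O(\|v-v'\|_2^2).
\]
We integrate in $\theta$ and use continuity to allow equal coordinates. This gives
\begin{equation} \label{eq:Lip}
 |f(v)-f(v')|\le CD_4(v,v')+CN^{-1/5}\qquad(v,v'\in\mathcal Q).
\end{equation}

The constants and the functions $\arg(\cdot-z)$, $z\in\C^+$, span a dense subspace of $C^3[-R,R]$. Indeed, if a compactly supported distribution annihilates them, then differentiating in $\re z$ shows that its Poisson integral vanishes, so it is zero. Also, the unit ball of $C^4[-R,R]$ is precompact in $C^3[-R,R]$. Hence for each $\delta>0$ there are $z_1,\dots,z_n$ and $C_\delta$ such that
\begin{equation} \label{eq:compact}
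 D_4(v,v')\le\delta D_3(v,v')+C_\delta|X(v)-X(v')|,\qquad X(v):=\big(\Theta_{\diag v}(z_j)-\E\Theta_{H^t}(z_j)\big)_{j\le n}.
\end{equation}

Fix $\epsilon>0$. Let $\mathcal G$ be the set of $v\in\mathcal Q$ with $|\sum_i\phi(v_i)-\E\Tr\phi(H^t)|\le A\|\phi\|_{W^{3,2}}$ for all $\phi\in W^{3,2}(\R)$. We have $\sum_i|v_i^\lambda-v_i^0|=\lambda\Tr UU^T\le C$. So by Lemma \ref{lem:var}, if $A$ and $N$ are large, each of $v^0,v^\lambda$ lies in $\mathcal G$ with probability at least $1-\epsilon$. The $D_3$-diameter of $\mathcal G$ is at most $CA$. Choosing $\delta$ small in \eqref{eq:compact} and using \eqref{eq:Lip}, we obtain, for large $N$,
\[
 |f(v)-f(v')|\le\epsilon+C_\epsilon|X(v)-X(v')|\qquad(v,v'\in\mathcal G).
\]
The function $\Phi(x):=\min\{1,\inf_{v\in\mathcal G}(f(v)+C_\epsilon|x-X(v)|)\}$ takes values in $[0,1]$, is $C_\epsilon$-Lipschitz, and satisfies $f-\epsilon\le\Phi\circ X\le f$ on $\mathcal G$. Therefore
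\[
 \E f(v^\lambda)-y\,\E f(v^0)\le\E\Phi(X(v^\lambda))-y\,\E\Phi(X(v^0))+(2+y)\epsilon .
\]

By Lemma \ref{lem:CLT}, $X(v^\lambda)$ and $X(v^0)$ converge in law to Gaussian vectors with the same covariance, at squared Mahalanobis distance at most $\Sigma^t(\lambda)$. Weak convergence is uniform over $[0,1]$-valued functions with a given Lipschitz constant, and $n$, $z_j$, $C_\epsilon$ do not depend on $F$ or $N$. The right side is thus at most $\beta(\Sigma^t(\lambda),y)+(2+y)\epsilon+o(1)$, uniformly in $F$. The claim follows from \eqref{eq:reduce}.
\end{proof}

\subsection{Removing the GOE component}

For any fixed family of points $z_j$, the expression in \eqref{eq:Sigma} is continuous in $t$. This gives only lower semicontinuity of $\Sigma^t$, and we need the opposite inequality.

\begin{prop} \label{prop:cont}
If $\lambda<\lambda_*$, then $\limsup_{t\downarrow0}\Sigma^t(\lambda)\le\Sigma(\lambda)<\infty$.
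\end{prop}

\begin{proof}
Denote the quantities at $t=t_0$ by $\wh T,\wh m,\wh\rho,\wh\cC,\wh\xi$, and let $J=\supp\wh\rho$.

\emph{Step 1: Subordination.} For $0\le t<t_0$, we have $T^t=\wh T+(t_0-t)\mathbf 1\gamma^T$. Put $\omega_t(z)=z+(t_0-t)\langle m^t(z)\rangle$. Uniqueness for the QVE gives $m^t=\wh m\circ\omega_t$, and so $\xi_\lambda^t=\wh\xi\circ\omega_t$. It also shows that $\omega_t$ is a conformal map, with inverse $\omega\mapsto\omega-(t_0-t)\langle\wh m(\omega)\rangle$, from $\C^+$ onto
\[
 \Omega_t:=\Big\{\omega\in\C^+:\ \mathcal I(\omega)<\frac1{t_0-t}\Big\},\qquad\mathcal I(\omega):=\int\frac{\wh\rho(x)\,\dd x}{|x-\omega|^2}.
\]
By Theorem \ref{thm:QVE}(b), $\mathcal I=\infty$ on $J$. With Fatou's lemma, this shows that $\mathcal I:\C\to(0,\infty]$ is continuous.

Extend $m^t$, $\wh m$ and $\omega_t$ to the lower half-plane by conjugation. Let $z\ne z'$ be non-real, and write $\omega=\omega_t(z)$, $\omega'=\omega_t(z')$ and $D=\wh m(\omega)\wh m(\omega')$. Subtracting the QVEs at $\omega$ and $\omega'$ gives
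\[
 (I-D\wh T)^{-1}D\mathbf 1=\frac{\wh m(\omega)-\wh m(\omega')}{\omega-\omega'} .
\]
By the formula for the determinant of a rank-one update,
\[
 \frac{\det(I-DT^t)}{\det(I-D\wh T)}=1-(t_0-t)\frac{\langle\wh m(\omega)\rangle-\langle\wh m(\omega')\rangle}{\omega-\omega'}=\frac{z-z'}{\omega-\omega'} .
\]
The coefficients $d_k-2\alpha_{kk}$ and $\kappa_{kl}$ in \eqref{eq:cov} do not depend on $t$. The Green function of $\C^+$ is $\Gamma_{\C^+}(z,z')=\log|(z-\overline{z'})/(z-z')|$, and Green functions are conformally invariant. Hence, for $z,z'\in\C^+$,
\begin{equation} \label{eq:split}
 \cC^t(z,z')=\wh\cC(\omega,\omega')+(\Gamma_{\C^+}-\Gamma_{\Omega_t})(\omega,\omega').
\end{equation}

\emph{Step 2: A Dirichlet problem.} Let $\cH$ be the Hilbert space on $\C^+$ with reproducing kernel $\wh\cC$. Its elements are harmonic. Let $\cD$ be the completion of $C_c^\infty(\C^+)$ in the norm $\|h\|_\cD^2=\frac1{2\pi}\int|\nabla h|^2$. The orthogonal complement of $C_c^\infty(\Omega_t)$ in $\cD$ consists of the functions that are harmonic in $\Omega_t$.

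Point evaluations in $\Omega_t$ on this complement have kernel $\Gamma_{\C^+}-\Gamma_{\Omega_t}$. To see this, write the evaluation as integration against a small radial bump $\varphi$. That functional is represented in $\cD$ by the potential $\Gamma_{\C^+}\varphi$, whose projection onto the closure of $C_c^\infty(\Omega_t)$ is $\Gamma_{\Omega_t}\varphi$.

The squared norm for a restricted kernel is the minimum over extensions, and for a sum of kernels it is the minimum over decompositions \cite[Part I, \S5--6]{Aro}. So \eqref{eq:split} gives, with $\min\emptyset=\infty$,
\begin{equation} \label{eq:Dir}
 \Sigma^t(\lambda)=\min\big\{\|a\|_\cH^2+\|h\|_\cD^2:\ a\in\cH,\ h\in\cD,\ a+h=\wh\xi\text{ on }\Omega_t\big\}.
\end{equation}
The constraint forces $h$ to be harmonic in $\Omega_t$, so this need not be imposed.

\emph{Step 3: Finiteness.} For $x\in\R\setminus J$, the vector $\wh m(x)$ is real and $\wh m'(x)>0$. The identity $\wh m'=\wh m^2(\mathbf 1+\wh T\wh m')$ shows that $\spr(\wh m(x)^2\wh T)<1$. Thus $\wh\cC(\omega,\omega)\to0$ as $\omega\to x$, and also as $\omega\to\infty$. Every $a\in\cH$ has the same limits, since $a(\omega)^2\le\|a\|_\cH^2\,\wh\cC(\omega,\omega)$. So does $\wh\xi$, because subcriticality makes $I+\lambda\wh m_U(x)$ positive definite. By reflection, $\wh\xi-a$ extends to a harmonic function on $\C\setminus J$ that vanishes on $\R\setminus J$ and at infinity.

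Let $\chi$ be a smooth function that is $0$ near $J$ and $1$ on $\{\mathcal I\le2/t_0\}$. Then $b_a:=\chi\,(\wh\xi-a)$ is smooth, vanishes on $\R$ and at infinity, and has gradient $O(|\omega|^{-2})$. So $b_a\in\cD$, and $(a,b_a)$ satisfies the constraint in \eqref{eq:Dir} for all $t\le t_0/2$. In particular $\Sigma(\lambda)=\Sigma^0(\lambda)<\infty$.

\emph{Step 4: Continuity.} Let $(a,h)$ be a minimizer for $t=0$. The function $k=h-b_a\in\cD$ vanishes on $\Omega_0$. It suffices to approximate $k$ in $\cD$ by functions $\wt k$, each of which vanishes on $\Omega_t$ for all small $t$. Indeed, $(a,b_a+\wt k)$ then satisfies the constraint for these $t$.

The dilates $k_\delta(x+\ii\eta):=k(x+\ii(1+\delta)\eta)$ converge to $k$ in $\cD$ as $\delta\downarrow0$. The function $k_\delta$ is supported in the compact set
\[
 \{x+\ii\eta:\ \eta\ge0,\ \mathcal I(x+\ii(1+\delta)\eta)\ge1/t_0\}.
\]
Since $\mathcal I$ is strictly decreasing in $\eta$, we have $\mathcal I>1/t_0$ on this set, except at the real points where $\mathcal I=1/t_0$. There are finitely many such points, because $\mathcal I$ is strictly convex on each of the finitely many components of $\R\setminus J$.

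Points have zero capacity in the plane. Truncating $k_\delta$ at a large height and multiplying by logarithmic cutoffs, we can therefore make it vanish near these points with an arbitrarily small change in $\cD$. On the compact support of the resulting function $\wt k$, we have $\min\mathcal I>1/t_0$. Hence $\wt k$ vanishes on $\Omega_t$ for all small $t$.
\end{proof}

\subsection{End of the proof}

Propositions \ref{prop:upper} and \ref{prop:cont}, together with \eqref{eq:lower}, prove \eqref{eq:goal} for $\lambda<\lambda_*$. Since $\err_N(\lambda)=1-\beta_N(1)$ and $1-\beta(s,1)=\erfc(\sqrt{s/8})$, this gives the limiting error. The tests used for \eqref{eq:lower} come arbitrarily close to it.

It remains to treat the likelihood ratio for $\lambda<\lambda_*$. Let $L_N$ be the density of the absolutely continuous part of $\PP_\lambda$ with respect to $\PP_0$, and let $s_N$ be the mass of the singular part. Then $\beta_N(y)=\E_0(L_N-y)_++s_N$. As $\beta(\Sigma,y)\to0$ for $y\to\infty$, we get $s_N\to0$.

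The convex functions $y\mapsto\E_0(L_N-y)_+$ thus converge to $\beta(\Sigma,y)$. Their right derivatives $-\PP_0(L_N>y)$ converge wherever the limit is differentiable. Hence $L_N$ converges in law under $\PP_0$ to $e^{\sqrt\Sigma Z-\Sigma/2}$. This variable is positive and has mean one, so Le Cam's first and third lemmas give mutual contiguity and the limit under $\PP_\lambda$. \qed

\section{Conclusion and Future Works} \label{sec:conclusion}

We found the limiting error of the best eigenvalue test for the smooth GSBM at every signal strength. Detection becomes reliable when the signal first meets the BBP condition at some zero of the density. That zero may be the upper edge, an internal edge or a cusp, and only in the first case is the transition visible in the largest eigenvalue.

Two cases are not covered. If the signal has eigenvalues of both signs, their effects on the counting function can cancel, and we do not know whether the detectable strengths form a half-line. For unweighted or sparse graphs, the exact eigenvalues carry arithmetic information, so one should ask the same question for eigenvalues observed with finite precision.

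\begin{appendices}

\section{Estimates for Wigner-type matrices} \label{app:prelim}

An event holds \emph{with overwhelming probability} if, for every $D$, its probability is at least $1-N^{-D}$ for large $N$.

We call a sequence of real symmetric matrices $\wt H$ \emph{admissible} if it has the following properties. The entries on and above the diagonal are independent and centered. Each moment of $\sqrt N\wt H_{ij}$ is bounded uniformly in $i,j,N$. The number $N\E\wt H_{ij}^2$ depends only on $N$, on the communities of $i$ and $j$, and on whether $i=j$, and it converges to the corresponding $\alpha_{kl}$ or $d_k$.

The $N$-dimensional QVE of such a matrix reduces to \eqref{eq:QVE} with a matrix $T^{(N)}\to T$. We denote its solution and density by $m^{(N)}$ and $\rho^{(N)}$. By \eqref{eq:imQVE}, $|m_k|^2T_{kk}\le1$, and likewise for $m^{(N)}$. This verifies the boundedness assumption in the results below. Their flatness and fullness assumptions hold because all variances are of order $1/N$.

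\begin{thm}[Solution of the QVE] \label{thm:QVE}
\leavevmode
\begin{enumerate}
\item[(a)] \cite[Theorem 2.6, Corollary 2.7, Proposition 4.1]{AEKsing} Each $m_k$ is the Stieltjes transform of a compactly supported probability density and extends continuously to $\C^+\cup\R$. On bounded sets, $|m_k|\asymp1$ and $\im m_k\asymp\rho$. The set $\{x\in\R:\rho(x)>0\}$ is a finite union of open intervals. Each endpoint is either an edge, where $\rho$ vanishes like a square root, or a cusp, where $\rho$ vanishes like a cube root on both sides.
\item[(b)] \cite[Theorem 4.1]{AEK} The function $m$ is $1/3$-H\"older continuous, and the shape estimates for $\rho$ give
\[
 \int_{x-\ell}^{x+\ell}\rho\ge c\,\ell^{3/2}\qquad(x\in\supp\rho,\ 0<\ell\le1).
\]
The constants, and the bound on the support, are uniform when the $\alpha_{kl}$ and $\gamma_k$ range over compact subsets of $(0,\infty)$. The same holds for $m^{(N)}$ and $\rho^{(N)}$, uniformly in $N$.
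\end{enumerate}
\end{thm}

By (b), the Arzel\`a--Ascoli theorem and uniqueness, $m$ depends continuously on $T$ in the supremum norm on $\C^+\cup\R$. In particular, $m^{(N)}\to m$ uniformly.

\begin{thm}[Local law and rigidity] \label{thm:local}
Let $\wt H$ be admissible and let $\epsilon,\epsilon'>0$. Each of the following holds with overwhelming probability, with constants depending only on $\epsilon,\epsilon'$ and on the bounds for the variances, the moments and the community proportions.
\begin{enumerate}
\item[(a)] \cite[Theorem 1.13]{AEK} For deterministic unit vectors $x,x'$ and $\im z\ge N^{-1+\epsilon}$,
\[
 \Big|\langle x,(\wt H-z)^{-1}x'\rangle-\sum_km_k^{(N)}(z)\langle x,\Pi_kx'\rangle\Big|\le\frac{N^{\epsilon'}}{\sqrt{N\im z}} .
\]
\item[(b)] \cite[Corollary 2.11]{EHR} If $\int_{-\infty}^{q_i}\rho^{(N)}=(i-\frac12)/N$, then $\max_i|\mu_i(\wt H)-q_i|\le N^{-2/3+\epsilon}$.
\end{enumerate}
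\end{thm}

In \cite{EHR}, part (b) is stated at interior points of the support, in terms of the local eigenvalue spacing. The $q_i$ are interior points because each band has mass in $N^{-1}\mathbb Z$ \cite[Remark 2.12]{EHR}. The spacing is $O(N^{-2/3})$ by Theorem \ref{thm:QVE}(b).

\begin{thm}[{Central limit theorem, \cite[Theorem 3.3]{AZ}}] \label{thm:AZ}
For the noise $H$ of a GSBM, the variables $\Tr H^n-\E\Tr H^n$ converge jointly in law to centered Gaussian variables $Y_n$. The series $\mathcal K(z,w)=\sum_{n,n'\ge1}\E[Y_nY_{n'}]/(nn'z^nw^{n'})$ is the expansion at infinity of
\begin{multline*}
 -2\log\det(I-m(z)m(w)T)+\sum_k\gamma_k(d_k-2\alpha_{kk})m_k(z)m_k(w)\\
 +\frac12\sum_{k,l}\gamma_k\gamma_l\kappa_{kl}\,m_k(z)m_l(z)m_k(w)m_l(w).
\end{multline*}
\end{thm}

In \cite{AZ} the communities are called colors, and the first term is written as the sum over cycles $2\sum_n\frac1n\Tr(m(z)m(w)T)^n$.

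We now derive the two consequences used in the proof. We first remark that $\lambda<\lambda_*$ if and only if $I+sm_U(z)$ is invertible for all $s\in[0,\lambda]$ and $z\in\C^+\cup\R$. Indeed, $\im m_U(z)$ is positive definite unless $z$ is a real zero of $\rho$, and at those zeros the claim is the definition of $\lambda_*$. Since $m_U\to0$ at infinity, the inverses are then uniformly bounded. It follows that subcriticality persists under small changes of $T$.

\begin{lem} \label{lem:sub}
Let $\lambda<\lambda_*$, let $\wt H$ be admissible, and put $\eta=N^{-19/20}$. The following hold with overwhelming probability.
\begin{enumerate}
\item[(a)] For all $i,j$ and $|h|\le N^{-1/4}$, every unit eigenvector $x$ of $\wt H+\lambda UU^T+hB_{ij}$ satisfies $\|x\|_\infty^2\le C\eta$.
\item[(b)] $\max_i|\mu_i(\wt H+\lambda UU^T)-\mu_i(\wt H)|\le C\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_s=(\wt H+sUU^T-E-\ii\eta)^{-1}$. The Woodbury identity reads
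\[
 G_s=G_0-sG_0U(I+sU^TG_0U)^{-1}U^TG_0 .
\]
We apply Theorem \ref{thm:local}(a) on a fine net of bounded $E$; large $|E|$ are covered by $\|\wt H\|\le C$. With overwhelming probability, $U^TG_0U=m_U(E+\ii\eta)+o(1)$ uniformly in $E$. By the remark above, $|\langle e,G_se'\rangle|\le C$ for all $E\in\R$ and $s\in[0,\lambda]$, whenever $e,e'$ are coordinate vectors or columns of $U$. A second use of the Woodbury identity preserves the bound on the entries when $hB_{ij}$ is added.

If $x$ is a unit eigenvector with eigenvalue $E$ of a matrix with resolvent $G$, then $\langle e,x\rangle^2\le\eta\im\langle e,G(E+\ii\eta)e\rangle$. This proves (a). It also gives $\|U^Tx\|^2\le C\eta$ for all unit eigenvectors of $\wt H+sUU^T$. This bounds the derivative of each eigenvalue in $s$, and (b) follows.
\end{proof}

\begin{lem} \label{lem:var}
For the noise $H$ of a GSBM there is a random variable $Y$ with $\E Y^2\le C$ such that $|\Tr\phi(H)-\E\Tr\phi(H)|\le Y\|\phi\|_{W^{3,2}}$ for all $\phi$ in the Sobolev space $W^{3,2}(\R)$.
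\end{lem}

\begin{proof}
Write $H=H'+hB_{ij}$ with $h=H_{ij}$, so that $H'$ is independent of $h$. For $\theta\in\R$, Taylor's and Duhamel's formulas give
\[
 |\Tr e^{\ii\theta H}-\Tr e^{\ii\theta H'}|\le2|\theta h|\,|(e^{\ii\theta H'})_{ij}|+\theta^2h^2,\qquad|(e^{\ii\theta H'})_{ij}|\le|(e^{\ii\theta H})_{ij}|+|\theta h| .
\]
Since $\sum_{i,j}|(e^{\ii\theta H})_{ij}|^2=N$, the Efron--Stein inequality yields $\operatorname{Var}\Tr e^{\ii\theta H}\le C(\theta^2+\theta^4)$. By Fourier inversion and the Cauchy--Schwarz inequality, we may take
\[
 Y^2=C\int_\R\frac{|\Tr e^{\ii\theta H}-\E\Tr e^{\ii\theta H}|^2}{(1+\theta^2)^3}\,\dd\theta. \qedhere
\]
\end{proof}

\section{Computations for the examples} \label{app:ex}

\subsection{Hidden community model with a cusp}

Here $m_U=m_1$. Put $a=-m_1$. Subtracting the two equations in \eqref{eq:QVE} gives $m_2=-4a/(4-3a^2)$. Hence
\[
 z=\frac1a+\frac{5a}{36}+\frac{4a}{9(4-3a^2)},\qquad\frac{\dd z}{\dd a}=\frac{(a^2-4)^2(5a^2-4)}{4a^2(3a^2-4)^2}.
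\]
At an edge, $a$ must be a simple zero of $\dd z/\dd a$, and at a cusp it must be a double zero. The only edges are therefore $z=\pm2\sqrt5/3$, with $a=\pm2/\sqrt5$. So the support is one interval and $\lambda_c=\sqrt5/2$.

The only possible cusps are $z=\pm2/3$, with $a=\pm2$. The equation $z=2/3$ is equivalent to $(a-2)^3(5a+6)=0$. All its roots are real, so $\rho(2/3)=0$. Thus $2/3$ is a cusp, $a=2$ there, and $\lambda_*=1/2$.

\subsection{Unbalanced model with larger internal variances}

Let $\rho(x)=0$. If $m_1(x)$ and $m_2(x)$ had opposite signs, subtracting the two equations in \eqref{eq:QVE} would give
\[
 \frac1{|m_1|}+\frac1{|m_2|}=(1-\alpha_{11})\gamma_1|m_1|+(1-\alpha_{22})\gamma_2|m_2|\le0,
\]
which is impossible. If both are positive, $x$ does not contribute to the maximum in \eqref{eq:threshold}.

If both are negative, then $x>0$, and the iterates $a^{(0)}=0$, $a^{(n+1)}=1/(x-Ta^{(n)})$ stay below $-m(x)$. As power series in $1/x$, they have nonnegative coefficients that increase to those of the expansion of $-m$ at infinity. The moment series of $\rho$ therefore converges at $x$, and so $x\ge L_+$. Since each $-m_k$ decreases on $[L_+,\infty)$, we conclude that $\lambda_*=\lambda_c$.

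\subsection{Balanced model}

All $m_k$ equal the Stieltjes transform $m$ of the semicircle law of variance $\sigma^2$, which gives $\lambda_*=\lambda_c=\sigma$. For $\lambda<\sigma$, expanding the logarithms yields
\[
 \cC(z,w)=\sum_{n\ge1}b_n\im m(z)^n\im m(w)^n,\qquad\xi_\lambda(z)=-\sum_{n\ge1}\frac{(-\lambda)^n}n\im m(z)^n,
\]
where $b_1=\bar d$, $b_2=\Tr T^2+\bar\kappa/2$, and $b_n=\frac2n\Tr T^n$ for $n\ge3$. The function $m$ maps $\C^+$ onto a half-disc, so the coefficients of an expansion in the functions $\im m^n$ are unique. Hence the functions $\sqrt{b_n}\im m^n$ form an orthonormal basis of the space with kernel $\cC$. This gives $\Sigma(\lambda)=\sum_n\lambda^{2n}/(n^2b_n)$, which is \eqref{eq:balanced}.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AEKsing} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Singularities of solutions to quadratic vector equations on the complex upper half-plane. \emph{Communications on Pure and Applied Mathematics}, 70, 2017. arXiv:1512.03703.

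\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probability Theory and Related Fields}, 169, 2017. arXiv:1506.05098.

\bibitem{AZ} G.~W. Anderson and O.~Zeitouni. A CLT for a band matrix model. \emph{Probability Theory and Related Fields}, 134, 2006.

\bibitem{Aro} N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68, 1950.

\bibitem{BBP} J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{The Annals of Probability}, 33, 2005.

\bibitem{BCSvH} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453, 2024.

\bibitem{Biane} P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana University Mathematics Journal}, 46, 1997.

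\bibitem{CHL} H.~Choo, Y.~Han, and J.~O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington--Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050, 2026.

\bibitem{CL} H.~W. Chung and J.~O. Lee. Weak detection of signal in the spiked Wigner model. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{Dob} E.~Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. \emph{The Annals of Statistics}, 45, 2017.

\bibitem{EHR} L.~Erd\H{o}s, J.~Henheik, and V.~Riabov. Cusp universality for correlated random matrices. \emph{Communications in Mathematical Physics}, 2025. arXiv:2410.06813.

\bibitem{EPRSY} L.~Erd\H{o}s, S.~P\'ech\'e, J.~A. Ram\'irez, B.~Schlein, and H.-T. Yau. Bulk universality for Wigner matrices. \emph{Communications on Pure and Applied Mathematics}, 63, 2010.

\bibitem{GHLZ} R.~Geng, Z.~He, D.-Z. Liu, and G.~Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796, 2026.

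\bibitem{GP} S.~Ghosh and Y.~Peres. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. \emph{Duke Mathematical Journal}, 166, 2017.

\bibitem{GKKZ} A.~Guionnet, J.~Ko, F.~Krzakala, and L.~Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

\bibitem{JO} I.~M. Johnstone and A.~Onatski. Testing in high-dimensional spiked models. \emph{The Annals of Statistics}, 48, 2020.

\bibitem{LL} S.~M. Lee and J.~O. Lee. Phase transition in the generalized stochastic block model. arXiv:2206.09566, 2022.

\bibitem{MKK} P.~Mergny, J.~Ko, and F.~Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695, 2024.

\bibitem{MRZ} A.~Montanari, D.~Reichman, and O.~Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{IEEE Transactions on Information Theory}, 63, 2017.

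\bibitem{OMH} A.~Onatski, M.~J. Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{The Annals of Statistics}, 41, 2013.

\bibitem{Joint} Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413, 2026.

\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{The Annals of Statistics}, 46, 2018.

\bibitem{Ria} V.~Riabov. Linear eigenvalue statistics at the cusp. arXiv preprint, 2023.

\bibitem{She} S.~Sheffield. Gaussian free fields for mathematicians. \emph{Probability Theory and Related Fields}, 139, 2007.

\bibitem{TV} T.~Tao and V.~Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Mathematica}, 206, 2011.

\end{thebibliography}
\end{document}
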